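\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\hh}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\newcommand{\VV}{\mathcal V}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\sffamily The Statistical Advantage of Incremental\\ over Batch Iterative Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
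For least squares learning in a Hilbert space, we determine by how much the incremental gradient
method, run in a fixed order and stopped early, can outperform batch regularization. With
normalized data, $n$ points and step-size $\gamma/n$, $1\le\gamma\le n$, the largest possible gain in
root excess risk is $\gamma/n$, up to logarithmic factors. For the step-sizes used by Rosasco and
Villa, the method is therefore no better than gradient descent on any distribution, except for a
second order term. For large step-sizes the gain is substantial. We construct a well-specified
problem on which $O(\log n)$ epochs in a fixed order give excess risk $O(\log n/n)$, while all spectral
filters, one-pass stochastic gradient, sampling with replacement and random reshuffling have excess
risk $\Omega(1/\log^2n)$.
\end{abstract}

\section{Introduction}

Large learning problems are commonly solved by gradient methods that use one example at a time and
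pass over the data several times. The choice is made for computational reasons, but it also changes
the estimator. Rosasco and Villa \cite{RV} studied the simplest method of this kind for the square
loss. It sweeps through $n$ points in a fixed order with step-size $\gamma/n$, and is regularized only
by the number $t$ of epochs. They proved consistency and finite sample bounds, noted that their
bounds on the iterates agree with those of batch gradient descent, and asked whether the incremental
method has further advantages over the batch one \cite[Section 3.1]{RV}.

Minimax rates are too coarse for this question. Under the usual source and capacity conditions, in
the attainable case, gradient descent is already optimal \cite{LRRC}, and so is stochastic gradient
with replacement, up to logarithms \cite{LR}. We therefore compare the methods distribution by
distribution. This is the point of view of Wu et al.\ \cite{Wu}, who showed that a single pass of
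stochastic gradient can be polynomially better than gradient descent. The opposite can also happen
\cite{PRB,Wu}. These results leave open what is gained by repeating the same pass, and they put no
limit on the gain.

We prove a lower bound on the risk of the incremental method, and construct examples that match it.
Let the inputs and outputs be bounded by one. The lower bound holds for every distribution. It says
that, as long as $\gamma t=O(n\log n)$, the root excess risk of the incremental method is at least that
of gradient descent minus $\gamma/n$, up to logarithmic factors in the last term. In the regime
$\gamma\le1$ of \cite{RV} this term is far below the parametric rate $n^{-1/2}$, so that no risk bound
for the incremental method can improve on what is true for gradient descent, even in its leading
constant. The examples show that the term $\gamma/n$ is necessary for all $1\le\gamma\le n$. When
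$\gamma$ is of order $n$, they give a gap of almost a full factor $n$ in excess risk between the
incremental method and all spectral filters. The gap disappears if the method is stopped after one
epoch, and also if the data are reshuffled between epochs.

Section~\ref{sec:setting} introduces the setting and the algorithms. Section~\ref{sec:main} contains the
results, a comparison with earlier work and an outline of the proofs. The main example is described in
Appendix~\ref{app:ex}, and complete proofs are given in Appendix~\ref{app:proofs}.

\smallskip\noindent{\bf Notation }
The letters $c,C,n_0$ denote positive absolute constants, which may change from line to line. For
self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite. A scalar is identified
with the corresponding multiple of the identity, and $\Z_n$ denotes the integers modulo $n$.

\section{Setting and Assumptions}\label{sec:setting}

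Let $\hh$ be a separable infinite dimensional real Hilbert space, and let $\rho$ be a distribution on
$\hh\times\R$. We observe $n\ge2$ independent points $(x_i,y_i)$ with law $\rho$. The risk and the excess
risk of $w\in\hh$ are
\[
\EE(w)=\int(\scal wx-y)^2\,d\rho(x,y),\qquad R(w)=\EE(w)-\inf_\hh\EE .
\]
The error of an estimator $\hat w$ is measured by its \emph{root excess risk}
\[
\RR(\hat w)=\big(\E R(\hat w)\big)^{1/2},
\]
where the expectation is over the sample and any randomness of the algorithm. Our only assumption is
the boundedness assumption of \cite{RV}.

\begin{ass}\label{ass}
For some $\kappa,M\in\left]0,+\infty\right[$, we have $\|x\|^2\le\kappa$ and $|y|\le M$, $\rho$-almost surely.
\end{ass}

No source or capacity condition is imposed, and the risk need not have a minimizer. When it has one,
$w^\dagger$ is the minimizer of least norm. Let $S$ map $w$ to the function $\scal w\cdot$ in the $L^2$
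space of the input distribution, and let $T=S^*S$. Then $R(w)=\|Sw-g_\rho\|_{L^2}^2$, where $g_\rho$ is the
projection of the regression function onto the closure of the range of $S$. We equip $\R^n$ and $\CC^n$
with the norm $|\xi|_n^2=\frac1n\sum_i|\xi_i|^2$, and set
\[
\hat Sw=(\scal w{x_i})_{i\le n},\qquad T_i=\scal\cdot{x_i}x_i,\qquad
\hat T=\hat S^*\hat S=\frac1n\sum_{i=1}^nT_i,\qquad \mathbf y=(y_i)_{i\le n}.
\]

\subsection{Incremental, Batch and Reshuffled Learning}

All iterations start from zero. Throughout, $\gamma\in\left]0,n\kappa^{-1}\right]$, and
\[
\eta=\gamma\kappa/n\in\left]0,1\right]
\]
is the normalized step-size. This is the range in which the sample error is bounded in \cite{RV}. The main
theorems of that paper take $\gamma\le\kappa^{-1}$, that is $\eta\le1/n$.

An epoch of the \emph{incremental method} applies the updates
\begin{equation}\label{eq:inc}
w\leftarrow w-\frac\gamma n\big(\scal w{x_i}-y_i\big)x_i,\qquad i=1,\dots,n,
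\end{equation}
in this order. The result of $t$ epochs is denoted by $\hat w_t$.

A \emph{spectral filter} is an estimator $\hat v^g=g(\hat T)\hat S^*\mathbf y$, where $g\colon[0,\kappa]\to\R$ is any
function. It may depend on $n$ and $\rho$, and none of the usual conditions on filters \cite{BPR} is required.
Examples are Tikhonov regularization with a parameter of either sign, minimum norm least squares, and
gradient descent with any step-sizes and momentum. We single out the \emph{batch iteration}
\begin{equation}\label{eq:gd}
\hat v_{k+1}=\hat v_k-\frac\gamma n\big(\hat T\hat v_k-\hat S^*\mathbf y\big).
\end{equation}
The iterates $\hat v_{nt}$ and $\hat w_t$ use the same step-size and the same number of updates.

\emph{Random reshuffling} visits the sample in a new independent uniform order at each epoch. We allow any
number of epochs and any deterministic step-sizes, writing $\eta_{l,j}/\kappa$ for the $j$-th step-size of epoch
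$l$. The output is the last iterate. With one epoch this is one-pass stochastic gradient.

\section{Incremental versus batch regularization}\label{sec:main}

We first state the lower bound, then the example, and finally the sharp estimate obtained by combining them.

\begin{theorem}[Lower bound for every distribution]\label{thm:lower}
Let Assumption~\ref{ass} hold, let $\gamma\in\left]0,n\kappa^{-1}\right]$ and $t\ge1$, and set $\ell=\log(2nt)$.
\begin{enumerate}
\item We have
\[
\RR(\hat w_t)\ \ge\ \RR(\hat v_{nt})-CM\eta\,(1+\eta t)^{3/2}\ell^{9/2}.
\]
\item If $w^\dagger$ exists, then
\[
\big(\E\|\hat w_t-w^\dagger\|^2\big)^{1/2}\ \ge\ \big(\E\|\hat v_{nt}-w^\dagger\|^2\big)^{1/2}
-CM\sqrt{\gamma t}\;\eta\,(1+\eta t)\,\ell^4 .
\]
\end{enumerate}
\end{theorem}

For $\gamma\le\kappa^{-1}$ and $t\le n$, which covers all the stopping rules of \cite{RV}, part (i) gives
\[
\RR(\hat w_t)\ge\RR(\hat v_{nt})-\frac{CM\log^{9/2}n}{n}.
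\]
In particular $\E R(\hat w_t)\ge(1-o(1))\,\E R(\hat v_{nt})$ whenever the excess risk of gradient descent is at
least of order $1/n$. The next result shows that the situation is different for larger step-sizes.

\begin{theorem}[Advantage of a fixed order]\label{thm:ex}
Let $n\ge n_0$, let $t$ be an integer with $\log n\le t\le n/128$, and let $\nu\in[0,M/2]$. There is a
distribution satisfying Assumption~\ref{ass}, with $y=\scal{w^\dagger}x+\nu\zeta$ for a uniform random sign $\zeta$
independent of $x$, which has the following properties.
\begin{enumerate}
\item For every $\gamma\in\left]0,n\kappa^{-1}\right]$,
\[
\E R(\hat w_t)\le CM^2e^{-c\eta t}+C\nu^2\,\frac{1+\eta t}n .
\]
\item Every spectral filter satisfies $\E R(\hat v^g)\ge cM^2/t^2$. This remains true if $g$ is selected using the
data, among the functions with $0\le ug(u)\le1$ for all $u$.
\item Random reshuffling, with any number of epochs, has expected excess risk at least $cM^2/t^2$ for every
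choice of the $\eta_{l,j}$ in $[0,3]$, and also for every positive constant step-size.
\end{enumerate}
\end{theorem}

Take $\gamma=n\kappa^{-1}$ and $t=\lceil C\log n\rceil$. The incremental method then has excess risk
$O(M^2\log n/n)$, and all the methods in (ii) and (iii) have excess risk $\Omega(M^2/\log^2n)$. Without noise,
the choice $t=\lceil\sqrt n\rceil$ gives $O(M^2e^{-c\sqrt n})$ against $\Omega(M^2/n)$.

\begin{remark}[Sampling with replacement]
Consider stochastic gradient with indices drawn independently and uniformly, and with any deterministic
step-sizes, mini-batch sizes, momentum and averaging weights. Its conditional mean given the sample is a spectral
filter with polynomial $g$. By Jensen's inequality, it also obeys the lower bound in (ii).
\end{remark}

Fix a sufficiently large absolute constant $A$, let $t_{\max}=\lceil A\eta^{-1}\log n\rceil$, and define the largest
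advantage of incremental over batch regularization as
\[
\Delta(n,\gamma)=\sup_\rho\Big(\inf_g\RR(\hat v^g)-\min_{1\le t\le t_{\max}}\RR(\hat w_t)\Big).
\]
The supremum is over the distributions satisfying Assumption~\ref{ass} with given $\kappa$ and $M$.

\begin{theorem}[Size of the advantage]\label{thm:sharp}
For $n\ge n_0$ and every $\gamma\in[\kappa^{-1},n\kappa^{-1}]$,
\[
\frac{c}{\log n}\cdot\frac{M\gamma\kappa}{n}\ \le\ \Delta(n,\gamma)\ \le\ C\log^6n\cdot\frac{M\gamma\kappa}n .
\]
\end{theorem}

\subsection{Discussion}

The closest result to Theorem~\ref{thm:ex} is due to Wu et al.\ \cite{Wu}. They give a sequence of problems on which
one-pass stochastic gradient has excess risk $O(\log n/n)$ and gradient descent has excess risk $\Omega(n^{-0.2})$.
Their design, inspired by benign overfitting \cite{BLLT}, has one signal direction and many weak nuisance directions,
and one of the four components of our example is a bounded version of it. Ranade and Sahai \cite{RS} analyze one
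pass on a related spiked model, and display a case in which further epochs are harmful. In both works the good
estimator is produced by the first epoch, which is common to all methods that sample without replacement. In
Theorem~\ref{thm:ex}, one pass and random reshuffling are on the losing side, and the lower bound for gradient descent is
extended to all spectral filters.

Data orders have mostly been compared in terms of optimization error, see for example \cite{SS}. For test error, De Sa
et al.\ \cite{DS} show that a fixed order gains a factor $\sqrt2$ over sampling with replacement, on isotropic Gaussian
data with as many points as dimensions. We know of no earlier problem on which a fixed order is polynomially better
in excess risk than batch, one-pass and reshuffled methods at the same time. The Gram matrix
$\sigma\mathbf 1\mathbf 1^\top+(1-\sigma)I$ that appears in our example is the known bad case for cyclic coordinate descent
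\cite{SY}, on which random permutations are much faster \cite{LW}. Here slow convergence is useful, since the limit is
a biased estimator.

Theorem~\ref{thm:lower} rests on a comparison between gradient descent and the mean of the incremental iterate over all
orders. Mean iterates of random reshuffling were compared with gradient descent, to low order in the step-size, by
Smith et al.\ \cite{SDBD} and Lok et al.\ \cite{LSR}. There the epochs are independent, so it is enough to average a single
epoch. For a fixed order, the $t$-th power of the epoch map sits inside the average. Inequalities between the norms of
these averages, for well-conditioned factors, were conjectured by Yun et al.\ \cite{YSJ}, and the conjecture was resolved
by Peng \cite{Pen}. Such inequalities do not bound the distance between the iterates. Proposition~\ref{prop:mean} bounds
this distance for every data set, in any dimension, and without requiring $n\eta$ to be small.

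Our results have some limitations. The comparison is statistical, and says nothing about computational cost. As in
\cite{Wu}, the distributions in the examples depend on $n$, and in Theorem~\ref{thm:ex} the norm of $w^\dagger$ grows with $n$.
We have not optimized the logarithms, and we do not claim that Theorem~\ref{thm:lower} is sharp for $\gamma\ll\kappa^{-1}$ or
for $t\gg t_{\max}$.

\subsection{Elements of the proof}

\paragraph{Averaging over the order.}
Let $\bar w_t$ be the average of $\hat w_t$ over the $n!$ arrangements of the sample. As in the Rao--Blackwell theorem,
$\RR(\bar w_t)\le\RR(\hat w_t)$. For Theorem~\ref{thm:lower} it is then enough to bound $\bar w_t-\hat v_{nt}$, and this can be done with
the sample held fixed.

\paragraph{Lower bound (STEP 1 to 4).}\ \\
{\bf STEP 1 (Lemma~\ref{lem:id}):} Run the method from all $n$ starting positions at once. This gives a time-invariant
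recursion, as in the cyclic reformulation of periodic systems \cite{BC}. The generating function of the difference from
gradient descent is a bilinear form in a random resolvent $G$.\\
{\bf STEP 2 (Lemmas~\ref{lem:sand} and \ref{lem:res}):} Show that, for most orders, $G$ gains one derivative in the position
within the epoch. We combine matrix concentration with a discrete version of Kaplan's device of testing a parabolic
equation against a Hilbert transform in time \cite{Kap}.\\
{\bf STEP 3 (Proposition~\ref{prop:mean}):} Both arguments of the bilinear form are randomly permuted sequences, so their
energy is spread evenly over the frequencies. Use this and invert the generating function.\\
{\bf STEP 4:} Pass from the empirical norm to the population norm.

\paragraph{Examples (STEP 5 to 8).}\ \\
{\bf STEP 5:} In the main component of the example, each training point has a private coordinate, in which it stores part
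of the error present when it is visited. In a fixed order the stored errors start at the beginning of the sample and drift
slowly towards its end. Until they arrive, the end-of-epoch iterate is almost unbiased. We prove this by following a
Markov chain backwards in time.\\
{\bf STEP 6:} A spectral filter spreads the stored error over the whole sample. It cannot correct the resulting bias,
because a second component has the same empirical eigenvalue and needs no correction.\\
{\bf STEP 7:} Reshuffling also spreads the stored error, unless essentially one epoch is performed. A third component cannot
be learned in one epoch, and a fourth one rules out large step-sizes.\\
{\bf STEP 8:} Deduce Theorem~\ref{thm:sharp}, using a variant of the example for small $\gamma$.

\appendix

\section{The Separating Distribution}\label{app:ex}

Replacing $(x,y,\gamma)$ by $(x/\sqrt\kappa,\,y/M,\,\gamma\kappa)$ multiplies the iterates by $\sqrt\kappa/M$ and the excess risk by
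$M^{-2}$, and preserves the class of spectral filters. \emph{From now on we take $\kappa=M=1$}, so that $\eta=\gamma/n$.

Let $n,t,\nu$ be as in Theorem~\ref{thm:ex}. Set $q=\lfloor n/(32t)\rfloor-1$, $\sigma=1/(q+1)$ and $D=\lceil n^4e^t\rceil$. Then
\begin{equation}\label{eq:par}
1-\sigma=q\sigma,\qquad \frac{32t}n\le\sigma\le\min\Big\{\frac{64t}n,\frac14\Big\},\qquad \frac1{128t}\le\frac qn\le\frac1{32t}.
\end{equation}
Take orthonormal vectors $e_1,\dots,e_4,f_1,\dots,f_D$. The input belongs to one of four classes:
\[
\begin{array}{c|l|l|l}
\text{class }a&\text{input }x&\sigma_a&\text{probability }p_a\\ \hline
1&\sqrt{\sigma_1}\,e_1+\sqrt{1-\sigma}\,\varsigma f_J&\sigma&1/4\\
2&\sqrt{\sigma_2}\,e_2&\sigma&1/4+q/n\\
3&\sqrt{\sigma_3}\,e_3&1/(8n)&1/2-(q+t)/n\\
4&\sqrt{\sigma_4}\,e_4&1&t/n
\end{array}
\]
Here $\varsigma$ is a uniform sign and $J$ is an independent uniform element of $\{1,\dots,D\}$. Note that
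$p_1,p_2,p_3\in[1/4,1/2]$. The output is $y=1/2+\nu\zeta$. Assumption~\ref{ass} holds, the model is well specified with
$w^\dagger=\sum_ae_a/(2\sqrt{\sigma_a})$, and
\begin{equation}\label{eq:risk}
R(w)=\sum_{a=1}^4p_a\,h_a(w)^2+\frac{1-\sigma}{4D}\sum_{j=1}^D\scal w{f_j}^2,\qquad h_a(w)=\frac12-\sqrt{\sigma_a}\,\scal w{e_a}.
\end{equation}
The classes lie in orthogonal subspaces, so all our algorithms act on them separately.

Let $N_a$ be the number of sample points in class $a$, and let $\Omega_0$ be the event that the indices $J$ of the points in
class 1 are distinct. Given the classes of all points, $\Omega_0$ fails with probability at most $n^2/D$. By Hoeffding's
inequality,
\begin{equation}\label{eq:hoef}
\P(N_1<n/8)\le e^{-n/32}.
\end{equation}
On $\Omega_0$, the Gram matrix of class 1 is $\sigma\mathbf 1\mathbf 1^\top+q\sigma I$. In the language of kernel methods, this is a
constant kernel plus a nugget.

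\section{Proofs}\label{app:proofs}

\subsection{Preliminary Results}

We use two published concentration inequalities.

\begin{theorem}[{\cite[Corollary 10.3]{MJCFT}}]\label{thm:bern}
Let $(A_{ji})_{j,i=1}^n$ be Hermitian $d\times d$ matrices with $\sum_{j,i}A_{ji}=0$ and $\|A_{ji}\|\le\beta$, and let
$v=\frac1n\|\sum_{j,i}A_{ji}^2\|$. If $\pi$ is a uniform random permutation, then for all $u\ge0$,
\[
\P\Big(\lambda_{\max}\Big(\sum_jA_{j\pi(j)}\Big)\ge u\Big)\le d\exp\Big(-\frac{u^2}{12v+4\sqrt2\,\beta u}\Big).
\]
\end{theorem}

\begin{theorem}[{\cite[Lemma 3.6]{RCR}}]\label{thm:cov}
Let $\|x\|\le1$ almost surely, $\delta\in\left]0,1\right[$ and $\frac9n\log\frac n\delta\le\mu\le\|T\|$. With probability at least
$1-\delta$, we have $\|(T+\mu)^{1/2}(\hat T+\mu)^{-1/2}\|^2\le2$, that is $T\preceq2\hat T+\mu$.
\end{theorem}

The conclusion $T\preceq2\hat T+\mu$ is trivially true when $\mu>\|T\|$. We also need some elementary sums. Let
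$\omega=e^{2\pi\mathrm i/n}$. For $z=(1+\frac1{nt})e^{\mathrm i\theta}$ and $m\in\Z_n$, set
\[
d_m(z)=|z\omega^m-1|,\qquad s(z)=\frac1n\sum_{m\in\Z_n}\frac1{d_m(z)},\qquad s_*(z)=\frac1n\sum_{m\ne0}\frac1{d_m(z)}.
\]
The variable $z$ will always lie on this circle. Recall that $\ell=\log(2nt)>1$.

\begin{lemma}\label{lem:sums}
We have $s(z)\le t+\ell$, $s_*(z)\ge1/6$, and $\displaystyle\frac1{2\pi}\int_{-\pi}^\pi\frac{s_*(z)}{|z-1|}\,d\theta\le2\ell^2$.
\end{lemma}

\begin{proof}
For $r\ge1$ and $|\phi|\le\pi$, we have $|re^{\mathrm i\phi}-1|\ge\max\{r-1,2|\phi|/\pi\}$. List the arguments of the points $z\omega^m$ in
$[-\pi,\pi]$ as $\phi_0,\dots,\phi_{n-1}$, by increasing modulus. They are $2\pi/n$ apart, so $|\phi_j|\ge\pi j/n$. Hence
$s(z)\le t+\sum_{j=1}^{n-1}1/(2j)\le t+\ell$. The same argument gives $\frac1n\sum_{m\ne0}|\omega^m-1|^{-1}\le\ell$. The bound on $s_*$
follows from $d_m\le3$. Finally, $d_0+d_m\ge|\omega^m-1|$, so that for $m\neq0$
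\[
\frac1{d_0d_m}\le\frac1{|\omega^m-1|}\Big(\frac1{d_0}+\frac1{d_m}\Big).
\]
The mean over $\theta$ of each $1/d_m$ is at most $\frac1\pi\int_0^\pi\min\{nt,\frac\pi{2\phi}\}\,d\phi=(1+\ell)/2\le\ell$. Summing over
$m\ne0$ gives the last claim.
\end{proof}

\subsection{Proof of STEP 1}

In STEPS 1 to 3 the sample is fixed, with $\|x_i\|\le1$ and $|\mathbf y|_n\le1$. The only random object is a uniform bijection
$\pi\colon\Z_n\to\{1,\dots,n\}$.

Let $V$ be the complexification of the span of the $x_i$. Let $\VV$ be the space of functions $f\colon\Z_n\to V$, with norm
$\|f\|^2=\frac1n\sum_j\|f(j)\|^2$. Its dimension is at most $n^2$. Let $\iota\colon V\to\VV$ be the isometric embedding as constant
functions. Then $\iota^*$ takes the mean, and $Q=I-\iota\iota^*$ subtracts it. For $f\in\VV$ and $\xi\in\CC^n$, define
\[
(\Theta f)(j)=f(j+1),\quad (Kf)(j)=\eta T_{\pi(j)}f(j),\quad (K_0f)(j)=\eta\hat Tf(j),\quad
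F_\xi(j)=\eta\,\xi_{\pi(j)}x_{\pi(j)}.
\]
The operator $\Theta$ is unitary, $0\preceq K\preceq I$, and for $a\in V$,
\begin{equation}\label{eq:alg}
\Theta\iota=\iota,\qquad\iota^*\Theta=\iota^*,\qquad K\iota a=F_{\hat Sa},\qquad\iota^*F_\xi=\eta\hat S^*\xi,\qquad\iota^*K\iota=\eta\hat T.
\end{equation}
Define $U_k\in\VV$ by $U_0=0$ and
\begin{equation}\label{eq:lift}
\Theta U_{k+1}=(I-K)U_k+F_{\mathbf y}.
\end{equation}
By induction, $U_k(j)$ is obtained by applying the update \eqref{eq:inc} to the points $\pi(j-k),\dots,\pi(j-1)$ in turn. Thus
$U_{nt}(j)$ is the result of $t$ epochs in the order $\pi(j),\dots,\pi(j+n-1)$. This order is uniformly distributed, so
\begin{equation}\label{eq:mean}
\E_\pi\,\iota^*U_{nt}=\bar w_t .
\end{equation}
Since $\|I-K\|\le1<|z|$, we may define
\[
G=(z\Theta-I+K)^{-1}\ \text{ on }\VV,\qquad G_0=(z-1+\eta\hat T)^{-1}\ \text{ on }V,
\]
and $\|G\|\le(|z|-1)^{-1}=nt$.

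\begin{lemma}\label{lem:id}
Let $\xi=(z-1)(z-1+\eta\hat S\hat S^*)^{-1}\mathbf y$. For every $\pi$,
\[
\sum_{k\ge0}z^{-k}\big(\iota^*U_k-\hat v_k\big)=-\frac z{z-1}\,G_0\,\iota^*KQ\,G\,QF_\xi .
\]
\end{lemma}

\begin{proof}
Both sequences grow at most linearly, so the series converge absolutely. Put $a=\eta G_0\hat S^*\mathbf y$. By \eqref{eq:lift} and
\eqref{eq:gd},
\[
\sum_kz^{-k}U_k=\frac z{z-1}\,GF_{\mathbf y},\qquad\sum_kz^{-k}\hat v_k=\frac z{z-1}\,a .
\]
Let $f=F_{\mathbf y}-G^{-1}\iota a$, so that $\iota^*GF_{\mathbf y}-a=\iota^*Gf$. Since $\mathbf y-\hat Sa=\xi$, \eqref{eq:alg} gives
\[
f=F_\xi-(z-1)\iota a,\qquad \iota^*f=\eta\hat S^*\mathbf y-(z-1+\eta\hat T)a=0.
\]
Therefore $f=Qf=QF_\xi$. Again by \eqref{eq:alg}, $\iota^*G^{-1}=G_0^{-1}\iota^*+\iota^*KQ$. Applying this identity to $Gf$ yields
$0=G_0^{-1}\iota^*Gf+\iota^*KQGf$, which proves the claim.
\end{proof}

\subsection{Proof of STEP 2}

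Expand $f\in\VV$ as $f(j)=\sum_m\tilde f(m)\omega^{mj}$, where $\tilde f(m)=\frac1n\sum_j\omega^{-mj}f(j)$. Then
$\|f\|^2=\sum_m\|\tilde f(m)\|^2$, and $\Theta$ multiplies $\tilde f(m)$ by $\omega^m$. Write
\[
z\Theta-I=H\Lambda,
\]
where $\Lambda$ multiplies $\tilde f(m)$ by $d_m(z)>0$ and $H$ multiplies it by a number of modulus one. The operators
$\Theta,H,\Lambda,K_0$ commute with each other. Set
\[
\varepsilon=90\,\eta\,(t+\ell)\,\ell .
\]

\begin{lemma}\label{lem:sand}
For each $z$, with probability at least $1-1/(nt)$ over $\pi$,
\begin{equation}\label{eq:sand}
\tfrac12K_0-\varepsilon\Lambda\preceq K\preceq\tfrac32K_0+\varepsilon\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_{ji}\in\VV$ be equal to $\sqrt n\,x_i$ at position $j$ and to zero elsewhere, and let $E_{ji}=\eta\scal\cdot{\psi_{ji}}\psi_{ji}$.
Then $K=\sum_jE_{j\pi(j)}$ and $K_0=\frac1n\sum_{j,i}E_{ji}$. Put
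\[
W=K_0+2\varepsilon\Lambda,\qquad B_{ji}=W^{-1/2}E_{ji}W^{-1/2},\qquad \bar B=\frac1n\sum_{j,i}B_{ji}=W^{-1/2}K_0W^{-1/2}\preceq I .
\]
Every Fourier coefficient of $\psi_{ji}$ has squared norm $\|x_i\|^2/n$. By Lemma~\ref{lem:sums},
\[
\|B_{ji}\|=\eta\scal{W^{-1}\psi_{ji}}{\psi_{ji}}\le\frac{\eta\,s(z)}{2\varepsilon}\le\beta:=\frac1{180\,\ell}.
\]
Let $A_{ji}=B_{ji}-\bar B/n$. The operator $\bar B/n$ is the average of the positive semidefinite operators $B_{ji}$. Hence the $A_{ji}$
sum to zero, $\|A_{ji}\|\le\beta$, and
\[
\frac1n\sum_{j,i}A_{ji}^2\preceq\frac1n\sum_{j,i}B_{ji}^2\preceq\beta\bar B\preceq\beta .
\]
Moreover, $\sum_jA_{j\pi(j)}=W^{-1/2}(K-K_0)W^{-1/2}$. By Theorem~\ref{thm:bern}, applied to $\pm A_{ji}$, the norm of this sum exceeds
$1/2$ with probability at most
\[
2n^2e^{-1/(60\beta)}=2n^2(2nt)^{-3}\le1/(nt).
\]
Otherwise $-W/2\preceq K-K_0\preceq W/2$, which is \eqref{eq:sand}.
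\end{proof}

The next lemma does not require $\varepsilon$ to be small.

\begin{lemma}\label{lem:res}
If \eqref{eq:sand} holds, then $\|\Lambda^{1/2}G\Lambda^{1/2}\|\le16(1+\varepsilon)$.
\end{lemma}

\begin{proof}
Let $u=Gf$, and put $X=\|\Lambda^{1/2}u\|$, $Y=\|K^{1/2}u\|$ and $\Phi=\|\Lambda^{-1/2}f\|$. We must show that $X\le16(1+\varepsilon)\Phi$.
Since $(I-K)u=z\Theta u-f$, $K^2\preceq K$ and $1\le|z|\le2$,
\[
\|u\|^2-Y^2\ge\|(I-K)u\|^2\ge|z|^2\|u\|^2-2|z|\,|\scal{\Theta u}f|\ge\|u\|^2-4X\Phi .
\]
Thus $Y^2\le4X\Phi$. The operator $H$ is unitary and commutes with $K_0$ and $\Lambda$. Using first the upper and then the lower bound in
\eqref{eq:sand}, we get
\[
\|K^{1/2}Hu\|^2\le\tfrac32\scal{K_0u}u+\varepsilon X^2\le3Y^2+4\varepsilon X^2 .
\]
Now take the inner product of the equation $H\Lambda u=f-Ku$ with $Hu$. This gives
\[
X^2\le X\Phi+Y\big(\sqrt3\,Y+2\sqrt\varepsilon\,X\big)\le X\Phi+(\sqrt3+2\varepsilon)Y^2+\tfrac12X^2 .
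\]
Therefore $\frac12X^2\le(1+4\sqrt3+8\varepsilon)X\Phi\le8(1+\varepsilon)X\Phi$.
\end{proof}

\subsection{Proof of STEP 3}

\begin{lemma}\label{lem:white}
For every deterministic $\xi\in\CC^n$, we have $\E_\pi\|\Lambda^{-1/2}QF_\xi\|^2\le2\eta^2s_*(z)\,|\xi|_n^2$.
\end{lemma}

\begin{proof}
Write $F=F_\xi$. The values $F(j)$ are exchangeable. Let $a_0=\E_\pi\|F(0)\|^2\le\eta^2|\xi|_n^2$ and
$a_1=\E_\pi\scal{F(0)}{F(1)}$, which is real. From $\E_\pi\|\sum_jF(j)\|^2\ge0$ we get $a_1\ge-a_0/(n-1)$. For $m\ne0$ we have
$\sum_{j\ne j'}\omega^{m(j'-j)}=-n$, and so
\[
\E_\pi\|\tilde F(m)\|^2=\frac{a_0-a_1}n\le\frac{a_0}{n-1}\le\frac{2a_0}n .
\]
Divide by $d_m(z)$ and sum over $m\ne0$. The frequency $m=0$ is removed by $Q$.
\end{proof}

\begin{proposition}[Mean iterate for a fixed order]\label{prop:mean}
Let $\|x_i\|\le1$ for all $i$, $|\mathbf y|_n\le1$, $\eta\in\left]0,1\right]$ and $t\ge1$. With $\lambda=1/(\eta nt)$,
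\[
\big\|(\hat T+\lambda)^{1/2}(\bar w_t-\hat v_{nt})\big\|\le C\eta\,(1+\eta t)\,\ell^4 .
\]
\end{proposition}

\begin{proof}
Fix a unit vector $e\in V$, and let $e'=(\hat T+\lambda)^{1/2}e$. Let $\xi$ be as in Lemma~\ref{lem:id}, and let $\xi'=\hat SG_0^*e'$.
Both vectors depend on $z$ but not on $\pi$. For $u\in[0,1]$,
\[
|z-1+\eta u|\ge|z|-(1-\eta u)=\eta(\lambda+u),\qquad |z-1|\le|z-1+\eta u|+\eta u\le2|z-1+\eta u| .
\]
By the spectral theorem, $|\xi'|_n\le1/\eta$ and $|\xi|_n\le2$. By \eqref{eq:alg},
\[
\scal{G_0\iota^*KQGQF_\xi}{e'}=\scal{GQF_\xi}{QF_{\xi'}} .
\]
On the event \eqref{eq:sand}, Lemma~\ref{lem:res} bounds the modulus of the right hand side by
\[
16(1+\varepsilon)\,\|\Lambda^{-1/2}QF_\xi\|\,\|\Lambda^{-1/2}QF_{\xi'}\|.
\]
Outside this event, the modulus is at most $\|G\|\,\|F_\xi\|\,\|F_{\xi'}\|\le nt\,\eta^2|\xi|_n|\xi'|_n$. Lemmas~\ref{lem:sand} and
\ref{lem:white}, the Cauchy--Schwarz inequality and $s_*\ge1/6$ give
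\[
\E_\pi\big|\scal{GQF_\xi}{QF_{\xi'}}\big|\le\big(32(1+\varepsilon)s_*(z)+1\big)\eta^2|\xi|_n|\xi'|_n\le76(1+\varepsilon)\,\eta\,s_*(z).
\]
We now extract the coefficient of $z^{-nt}$ in Lemma~\ref{lem:id}, by multiplying by $z^{nt}$ and averaging over $\theta$. Note that
$|z|^{nt+1}\le6$. Using \eqref{eq:mean}, Fubini's theorem and Lemma~\ref{lem:sums}, we obtain
\[
|\scal{\bar w_t-\hat v_{nt}}{e'}|\le C(1+\varepsilon)\,\eta\cdot\frac1{2\pi}\int_{-\pi}^\pi\frac{s_*(z)}{|z-1|}\,d\theta\le C(1+\varepsilon)\,\eta\,\ell^2 .
\]
Take the supremum over $e$ and use $1+\varepsilon\le C(1+\eta t)\ell^2$.
\end{proof}

\subsection{STEP 4: proof of Theorem~\ref{thm:lower}}

The sample is now random again. Each of its $n!$ rearrangements has the same law, so by convexity
\begin{equation}\label{eq:RB}
\RR(\bar w_t)\le\RR(\hat w_t),\qquad\E\|\bar w_t-w^\dagger\|^2\le\E\|\hat w_t-w^\dagger\|^2 .
\end{equation}

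(i): Let $\Xi=\|T^{1/2}(\hat T+\lambda)^{-1/2}\|^2$. Apply Theorem~\ref{thm:cov} with $\delta=1/(nt)$ and $\mu=18\ell/n$. With probability at
least $1-\delta$, we have $\Xi\le2+\mu/\lambda=2+18\eta t\ell$. In all cases $\Xi\le1/\lambda\le nt$. Hence $\E\,\Xi\le3+18\eta t\ell$, and
Proposition~\ref{prop:mean} gives
\[
\big(\E\|S(\bar w_t-\hat v_{nt})\|_{L^2}^2\big)^{1/2}\le(\E\,\Xi)^{1/2}\,C\eta(1+\eta t)\ell^4\le C\eta(1+\eta t)^{3/2}\ell^{9/2}.
\]
Since $R(w)=\|Sw-g_\rho\|_{L^2}^2$, the claim follows from Minkowski's inequality and \eqref{eq:RB}.

(ii): Argue in the same way, using $\|w\|\le\lambda^{-1/2}\|(\hat T+\lambda)^{1/2}w\|$ and $\lambda^{-1}=\gamma t$. \qed

\subsection{STEP 5: proof of Theorem~\ref{thm:ex}(i)}

We use the distribution of Appendix~\ref{app:ex}. On $\Omega_0$, number the points of class 1 as $1,\dots,N$ in their order of
appearance, where $N=N_1$. For the current iterate $w$, put
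\[
h=h_1(w),\qquad m_i=\sqrt{1-\sigma}\,\varsigma_i\scal w{f_{J_i}}-\nu\zeta_i .
\]
Initially $h=1/2$ and $m_i=-\nu\zeta_i$. The residual at point $i$ is $\scal w{x_i}-y_i=m_i-h$. A visit to this point therefore changes
only $h$ and $m_i$, according to
\begin{equation}\label{eq:avg}
\begin{pmatrix}h\\ m_i\end{pmatrix}\leftarrow
\begin{pmatrix}1-\alpha&\alpha\\ b&1-b\end{pmatrix}\begin{pmatrix}h\\ m_i\end{pmatrix},
\qquad\alpha=\eta\sigma,\quad b=\eta(1-\sigma).
\end{equation}
These matrices are stochastic. Consider the following Markov chain on $\{0,1,\dots,N\}$, where $0$ stands for $h$. It starts at $0$ and
reads the $Nt$ visits in reverse order. When it reads a visit to point $i$, it moves from $0$ to $i$ with probability $\alpha$ (a
\emph{capture}), and from $i$ to $0$ with probability $b$ (a \emph{release}). Otherwise it stays where it is. Let $(P_0,\dots,P_N)$ be the
law of its final state. Multiplying the matrices, we find
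\begin{equation}\label{eq:dual}
h_1(\hat w_t)=\frac{P_0}2-\nu\sum_{i=1}^NP_i\zeta_i .
\end{equation}
In particular, $|h_1(\hat w_t)|\le1/2$ on $\Omega_0$.

\begin{lemma}\label{lem:chain}
Let $p=2e^{bt-\alpha N/2}$. Then $P_0\le p$ and $\sum_{i\ge1}P_i^2\le\alpha+p$.
\end{lemma}

\begin{proof}
Let $\Gamma_1,\dots,\Gamma_t$ be geometric variables on $\{1,2,\dots\}$ with parameter $\alpha$, and let $B_2,\dots,B_t$ be Bernoulli
variables with parameter $b$, all independent. We construct the chain from these variables until it first finishes an epoch in state
$0$, and from fresh randomness afterwards.

In the first epoch that it reads, the chain is captured at $N+1-\Gamma_1$, provided this number is positive. Suppose that it enters
the $l$-th epoch in a state $i\ge1$. If $B_l=0$, it stays there. If $B_l=1$, it is released at the visit to $i$, goes on to read
$i-1,i-2,\dots$, and is captured at $i-\Gamma_l$, provided this number is positive. After a capture it cannot move again in the same
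epoch. Hence, if
\[
Z=\Gamma_1+\sum_{l=2}^tB_l\Gamma_l
\]
is at most $N$, the final state is $N+1-Z$. It follows that $P_0\le\P(Z>N)$, and that $P_i\le\P(Z=N+1-i)+\P(Z>N)$ for $i\ge1$.

Conditioning on $Z-\Gamma_1$ shows that $Z$ takes each value with probability at most $\alpha$. For $r=(1-\alpha/2)^{-1}$, we have
$\E r^{\Gamma_l}=2$ and $\E r^{B_l\Gamma_l}=1+b$. By Markov's inequality,
\[
\P(Z>N)\le2(1+b)^{t-1}(1-\alpha/2)^N\le p .
\]
Finally, $\sum_{i\ge1}P_i^2\le\max_{i\ge1}P_i$.
\end{proof}

Put $L=\eta t\le t\le n/128$. We bound the terms of \eqref{eq:risk} in turn.

\paragraph{Nuisance coordinates.}
Since $\eta\|x_i\|^2\le1$, an update increases $\|w\|^2$ by at most
\[
\eta(\scal w{x_i}-y_i)^2-2\eta(\scal w{x_i}-y_i)\scal w{x_i}=\eta\big(y_i^2-\scal w{x_i}^2\big)\le1 .
\]
So $\|\hat w_t\|^2\le nt\le n^2$ for every sample. The last term of \eqref{eq:risk}, and the term $h_1^2$ on the complement of $\Omega_0$,
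therefore contribute at most $Cn^4/D\le Ce^{-L}$ to $\E R(\hat w_t)$.

\paragraph{Class 1.}
If $N\ge n/8$, then \eqref{eq:par} gives $\alpha N/2\ge2L$, while $bt\le L$. Thus $p\le2e^{-L}$. Also $\alpha\le64L/n$. The signs $\zeta_i$ are
independent of the inputs, so \eqref{eq:dual}, Lemma~\ref{lem:chain} and \eqref{eq:hoef} give
\[
\E\big[h_1(\hat w_t)^2\,\mathbf 1_{\Omega_0}\big]\le Ce^{-L}+64\nu^2L/n .
\]

\paragraph{Classes $a=2,3,4$.}
Here \eqref{eq:avg} and \eqref{eq:dual} hold for $h_a$, with $N=N_a$, $\alpha=\eta\sigma_a$ and $b=0$. Now $P_0=(1-\alpha)^{Nt}$, and for $i\ge1$,
\[
P_i=\alpha(1-\alpha)^{N-i}\sum_{l=0}^{t-1}(1-\alpha)^{Nl}\le\frac\alpha{1-(1-\alpha)^N}\le\alpha+\frac1N\le\alpha+\frac2{N+1},
\]
because $(1-\alpha)^N\le1/(1+\alpha N)$. The binomial variable $N_a$ satisfies $\E(N_a+1)^{-1}\le1/(np_a)$, and
$\E e^{-uN_a}\le\exp(-np_a\min\{u,1\}/2)$ for $u\ge0$. Therefore
\[
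p_a\,\E h_a(\hat w_t)^2\le\exp\big(-np_a\min\{\sigma_aL,1/2\}\big)+\nu^2\Big(\eta p_a\sigma_a+\frac2n\Big).
\]
For each of the three classes, $1/32\le np_a\sigma_a\le64t$ and $np_a\ge L$. The right hand side is thus at most
$e^{-L/32}+\nu^2(64L+2)/n$. Adding all the terms proves (i). \qed

\subsection{STEP 6: proof of Theorem~\ref{thm:ex}(ii)}

Write $\hat v^g=\hat S^*g(\hat S\hat S^*)\mathbf y$, and set $\varphi(j)=(j\sigma/n)\,g(j\sigma/n)$. For $a=1,2$, the vector $\hat S(\sqrt\sigma e_a)$ is $\sigma$
times the indicator of class $a$. On $\Omega_0$, these two indicators are eigenvectors of $\hat S\hat S^*$, with eigenvalues
$(N_1+q)\sigma/n$ and $N_2\sigma/n$. Let $\bar y_a$ be the mean output in class $a$, taken to be $1/2$ if the class is empty. Then, on $\Omega_0$,
\begin{equation}\label{eq:filt}
\sqrt\sigma\scal{\hat v^g}{e_1}=\varphi(N_1+q)\Big(1-\frac q{N_1+q}\Big)\bar y_1,\qquad
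\sqrt\sigma\scal{\hat v^g}{e_2}=\varphi(N_2)\,\bar y_2 .
\end{equation}
For $q\le j\le n$, let $a_j=1-\varphi(j)(1-q/j)$ and $b_j=1-\varphi(j)$. Whatever $g$ is,
\begin{equation}\label{eq:conflict}
a_j-(1-q/j)\,b_j=q/j ,
\end{equation}
and hence $a_j^2+b_j^2\ge q^2/(2n^2)$. Given the inputs, $\bar y_1$ and $\bar y_2$ have mean $1/2$. Given the classes, $\Omega_0$ has probability
at least $1/2$. By \eqref{eq:risk} and Jensen's inequality,
\begin{align*}
\E R(\hat v^g)&\ge\frac1{32}\sum_{j=q}^n\Big(\P(N_1+q=j)\,a_j^2+\P(N_2=j)\,b_j^2\Big)\\
&\ge\frac{q^2}{64n^2}\sum_{j=q}^n\min\big\{\P(N_1+q=j),\,\P(N_2=j)\big\}.
\end{align*}
The variables $N_1+q$ and $N_2$ have the same mean $n/4+q$, and $p_1,p_2\in[1/4,1/2]$. By Stirling's formula, for $n\ge n_0$ each of them
gives mass at least $c/\sqrt n$ to every integer within $\sqrt n$ of this mean. The last sum is therefore at least $c$, and \eqref{eq:par}
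gives $\E R(\hat v^g)\ge c/t^2$.

Suppose now that $g$ depends on the data, with $0\le\varphi\le1$. With probability at least $1/4$, the event $\Omega_0$ holds and
$0\le\bar y_1\le1/2$. In this case \eqref{eq:filt} gives $h_1(\hat v^g)\ge q/(2(N_1+q))\ge q/(4n)$, and the same bound follows. \qed

\subsection{STEP 7: proof of Theorem~\ref{thm:ex}(iii)}

The output of random reshuffling is linear in $\mathbf y$. By Jensen's inequality, we may average over the noise and so take $\nu=0$.
Suppose first that all $\eta_{l,j}$ lie in $[0,3]$, and let $\tau_l=\sum_j\eta_{l,j}$ and $\tau=\sum_l\tau_l$.

\paragraph{The case $\tau\le4n$.}
Each visit to class 3 multiplies $h_3$ by $1-\eta_{l,j}\sigma_3\in[0,1]$. At the end, $h_3\ge\frac12(1-\sigma_3\tau)\ge1/4$, and the excess risk is at
least $1/64$.

\paragraph{The case $\tau>4n$.}
Condition on inputs for which $\Omega_0$ holds and $N=N_1\ge n/8$. Such inputs have probability at least $1/2$. Let $\beta=q/N$, so that
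$q/n\le\beta\le1/4$.

The recursion \eqref{eq:avg} holds with $\eta_{l,j}$ in place of $\eta$. Since $b=q\alpha$, it preserves $qh+\sum_im_i=q/2$. At the end of an
epoch, let $\bar h$ be the mean of $h$ over the permutations. By symmetry, all the $m_i$ have a common mean $\bar m$, and
\begin{equation}\label{eq:inv}
\beta\bar h+\bar m=\beta/2 .
\end{equation}
The next epoch, say epoch $l$, is a linear map independent of the past. To compute the new means $\bar h',\bar m'$ we may therefore start
it from $(\bar h,\bar m,\dots,\bar m)$. Each $m_i$ still equals $\bar m$ when it is visited, so a visit to class 1 in position $j$ multiplies
$h-\bar m$ by $1-\eta_{l,j}\sigma\in[0,1]$. Hence
\[
\bar h'-\bar m=r_l(\bar h-\bar m),\qquad r_l=\E\prod_{j\in\mathcal I}(1-\eta_{l,j}\sigma),
\]
where $\mathcal I$ is a uniform subset of $\{1,\dots,n\}$ of size $N$. By Maclaurin's inequality,
\begin{equation}\label{eq:mac}
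0\le r_l\le(1-\sigma\tau_l/n)^N\le e^{-\sigma\tau_l/8}.
\end{equation}
By \eqref{eq:inv}, $\bar m'-\bar m=\beta(\bar h-\bar h')=\beta(1-r_l)(\bar h-\bar m)$. So epoch $l$ multiplies $\bar h-\bar m$ by
\[
\chi_l=r_l-\beta(1-r_l)\in[-\beta,r_l].
\]
Initially $\bar h-\bar m=1/2$. Using \eqref{eq:inv} once more, the final value of $\bar h$ is
\[
\bar h=\frac{\beta+\prod_l\chi_l}{2(1+\beta)} .
\]
We claim that $\prod_l\chi_l\ge-\beta/2$. If not, some $\chi_{l_0}$ lies in $\left[-\beta,0\right[$, and $\prod_{l\ne l_0}|\chi_l|>1/2$. All factors have
modulus at most $1$, and negative ones have modulus at most $1/4$. So $\chi_l>0$ for $l\ne l_0$, and $\prod_{l\ne l_0}r_l>1/2$. By
\eqref{eq:mac} and \eqref{eq:par}, $\sum_{l\ne l_0}\tau_l\le8/\sigma\le n$. As $\tau_{l_0}\le3n$, this contradicts $\tau>4n$.

It follows that $\bar h\ge\beta/5\ge q/(5n)$. By Jensen's inequality, \eqref{eq:risk} and \eqref{eq:par}, the expected excess risk is at least
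$c/t^2$.

\paragraph{Constant step-sizes larger than 3.}
Each visit to class 4 multiplies $|h_4|$ by at least $2$. After one or more epochs,
\[
p_4\,\E h_4^2\ge\frac t{4n}\,\E4^{N_4}=\frac t{4n}\Big(1+\frac{3t}n\Big)^n\ge\frac{te^t}{4n}\ge\frac14,
\]
since $1+3u\ge e^u$ on $[0,1]$ and $t\ge\log n$. \qed

\subsection{STEP 8: proof of Theorem~\ref{thm:sharp}}

For $t\le t_{\max}$, both $1+\eta t$ and $\ell$ are at most $C\log n$. Since $\hat v_{nt}$ is a spectral filter, the upper bound follows from
Theorem~\ref{thm:lower}(i). For the lower bound we distinguish two ranges of $\gamma$.

\paragraph{The range $256A\log n\le\gamma\le n$.}
For large $n$, the integer $t=t_{\max}$ lies in $[\log n,n/128]$. Apply Theorem~\ref{thm:ex} with $\nu=0$. Since $\eta t\ge A\log n$, part (i) gives
$\RR(\hat w_t)\le Cn^{-2}$ if $A$ is large enough. Part (ii) gives $\RR(\hat v^g)\ge c/t$ for all $g$. Hence
$\Delta(n,\gamma)\ge c/t-Cn^{-2}\ge c\,\eta/\log n$.

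\paragraph{The range $1\le\gamma\le256A\log n$.}
It suffices to show that $\Delta(n,\gamma)\ge c/n$. Multiplying the inputs by $\gamma^{-1/2}$ reduces this to the case $\gamma=1$. Let
\[
\vartheta=\Big(\frac{1/8}{\sinh(1/8)}\Big)^2<1,
\]
and fix $\mu\in\left]0,1\right[$ with $\vartheta^2(1+\mu^2)<1$. Modify the distribution of Appendix~\ref{app:ex} as follows. Keep only classes 1
and 2, each with probability $1/2$, and take $q=1$, $\sigma=1/2$ and $D=n^7$. Let $y=\mu$ in class 1 and $y=1$ in class 2. Then
\[
R(w)=\frac{h_1^2+h_2^2}2+\frac1{4D}\sum_j\scal w{f_j}^2,\qquad h_1=\mu-\sqrt\sigma\scal w{e_1},\quad h_2=1-\sqrt\sigma\scal w{e_2}.
\]

For a spectral filter, \eqref{eq:filt} gives $h_1=\mu a_{N_1+1}$ and $h_2=b_{N_2}$ on $\Omega_0$. By \eqref{eq:conflict} and the Cauchy--Schwarz
inequality, $\mu^2a_j^2+b_j^2\ge\mu^2/((1+\mu^2)j^2)$. The laws of $N_1+1$ and $N_2$ are at total variation distance $O(n^{-1/2})$, and both are
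concentrated on $j=(1+o(1))n/2$. So, uniformly in $g$,
\begin{equation}\label{eq:small1}
\E R(\hat v^g)\ge(1-o(1))\,\frac{2\mu^2}{(1+\mu^2)\,n^2}.
\end{equation}

For the incremental method, take $t=\lceil\log^2n\rceil$, which is at most $t_{\max}$ for large $n$ throughout the present range. As in STEP 5,
the nuisance coordinates and the complement of $\Omega_0$ contribute $O(n^4/D)=o(n^{-2})$ to the expected excess risk. Moreover, $|h_2|\le1$
always, and $|h_1|\le1$ on $\Omega_0$. By Hoeffding's inequality, at a further cost $o(n^{-2})$ we may assume that $N=N_1$ satisfies
$|N-n/2|\le n^{2/3}$.

We now have $\alpha=b=1/(2n)$ and $\alpha N\to1/4$. Thus $h_2=(1-\alpha)^{N_2t}=o(1/n)$, and $h_1=\mu P_0$. We split $P_0$ according to the number of
releases of the chain.
\begin{itemize}
\item A path that ends at $0$ without a release is never captured. This has probability $(1-\alpha)^{Nt}=o(1/n)$.
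\item There is at most one opportunity for a release in each epoch, so two or more releases have probability at most $(bt)^2=o(1/n)$.
\item A path that ends at $0$ with exactly one release has exactly one capture. Suppose that the release comes $t-j$ epochs after the
capture, where $1\le j<t$. There are $Nj$ possible capture times, and the path avoids capture at $Nj-1$ other visits.
\end{itemize}
Consequently,
\[
P_0\le\sum_{j\ge1}Nj\,\alpha b\,(1-\alpha)^{Nj-1}+o(1/n)
=\frac{(\alpha N)^2}{N}\cdot\frac{(1-\alpha)^{N-1}}{\big(1-(1-\alpha)^N\big)^2}+o(1/n)=\frac{2\vartheta+o(1)}n .
\]
It follows that $\E R(\hat w_t)\le(1+o(1))\,2\mu^2\vartheta^2/n^2$. Comparing with \eqref{eq:small1} and using $\vartheta^2(1+\mu^2)<1$, we obtain
$\inf_g\RR(\hat v^g)-\RR(\hat w_t)\ge c/n$ for $n\ge n_0$. \qed

\end{document}
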